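\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Displacement Convexity and Unicity for Coupled Scalar Systems from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
El-Khatib, Macris, Richardson and Urbanke showed that, under the strictly positive gap condition, the potential of a coupled scalar system is displacement convex. For regular windows the convexity is strict at a fixed point, and the increasing minimizer is unique up to translation. We give a short, self-contained proof. A fixed point is used to write the potential as an integral over pairs of levels, with an integrand that is convex under displacement and that the fixed point minimizes \emph{pointwise}. The window must have a finite first moment, but no decay rate is imposed on the profiles. For regular windows the same identity rules out non-monotone minimizers.
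\end{abstract}

\section{Introduction}

The behavior of a spatially coupled system under message passing is governed by its Density Evolution (DE) equations. For scalar systems these are the stationarity conditions of a potential functional \cite{KRU}, \cite{Yedla}. The potential is in general not convex, but it becomes so when increasing profiles are interpolated through their inverse functions. This is displacement convexity in the sense of McCann \cite{McCann}. It was used for phase boundaries by Alberti and Bellettini \cite{AB}, \cite{Alberti}, for two-component fluids by Carlen et al.\ \cite{Carlen}, and for regular LDPC codes by El-Khatib, Macris and Urbanke \cite{EMU}.

General scalar systems were treated by El-Khatib, Macris, Richardson and Urbanke \cite{EMRU}. Under the strictly positive gap condition, their result has three parts.
\begin{enumerate}
\item For a symmetric decreasing window, increasing rearrangement does not raise the potential.
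\item The potential is displacement convex, and increasing fixed points minimize it.
\item For a regular window, the convexity is strict at a fixed point and the increasing minimizer is unique, both up to translation.
\end{enumerate}
The first part is proved there by reflecting the profiles and applying Riesz's inequality, and the second by analyzing local and interaction terms separately. The third uses the spatial integration theorem of Kudekar, Richardson and Urbanke \cite{KRU} and a case analysis on supports of measures. The journal version \cite{EMRUj} replaces Riesz's inequality by an estimate on level sets. It also removes the decay assumptions of \cite{EMRU}, by truncating the profiles and proving a series of limit results.

Our aim is to read all three parts off one identity. An increasing fixed point defines a function $P$ on the unit square whose marginals are given by the inverse update functions. Using $P$ as a weight on pairs of level sets, we obtain for \emph{every} pair of profiles
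\[
\WW=\iint \dd u\,\dd v\,\{V(D)-PD+R\}.
\]
Here $D(u,v)$ is the signed distance between two level sets, $V$ is convex, and $R\geq0$ vanishes for increasing profiles. The fixed point minimizes the integrand at each $(u,v)$ separately, so the functional never has to be differentiated. The integrand is non-negative, so no truncation is needed. Unicity comes from the equality case. We assume a finite first moment for the window, as in \cite{EMRUj}, and use no result of \cite{KRU}, \cite{EMRU}, \cite{EMRUj}. For regular windows the equality case also shows that all minimizers are increasing, a point left open in \cite[Sec.~IX]{EMRUj}.

Several ingredients have precedents. The position of a level set is defined as in \cite{Alberti}, and $R$ is the defect in the set inequality behind \cite[Lemma~3.2]{EMRUj}. Formula \eqref{cut} below is a version of the spatial integration theorem of \cite{KRU}. In level variables it reduces to the double counting familiar from the Gale--Ryser and Lorentz conditions on marginals \cite{Lorentz}. Letting a monotone solution certify its own minimality is the idea of a calibration; see \cite{Cabre} for nonlocal functionals.

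Section~\ref{secSetUp} fixes the notation. The identity is proved in Section~\ref{secRearr}, convexity in Section~\ref{secDC}, and unicity in Section~\ref{secUnicity}. The existence of a fixed point, which \cite{EMRU} quotes from \cite{KRU}, is proved in the Appendix for completeness.

\section{Set Up and Potential Functional}\label{secSetUp}

The window $w\geq0$ is even, with $\int\dd z\,w(z)=1$ and $\int\dd z\,|z|w(z)<\infty$. With $a_+=\max(a,0)$, put
\[
\Omega(d)=\int_{-\infty}^d\dd z\,w(z),\qquad V(d)=\int_\RR\dd z\,w(z)(d+z)_+ .
\]
Then $V'=\Omega$, so $V$ is convex, and $V(d)\geq d_+$. This is the kernel of \cite{EMRU}, which is finite only under the moment condition. The window is \emph{regular} if, for some $0<W\leq\infty$, it is positive on $]-W,W[$ and zero outside $[-W,W]$.

A \emph{profile} is a measurable function $\RR\to[0,1]$ with limit $0$ at $-\infty$ and $1$ at $+\infty$, for instance the Heaviside function $\Theta$. Profiles equal almost everywhere (a.e.) are identified, and ``increasing'' means non-decreasing. Writing $f^w$ for the convolution of $f$ with $w$, the DE equations are
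\begin{equation}\label{DE}
g(x)=h_g(f^w(x)),\qquad f(x)=h_f(g^w(x)).
\end{equation}
The update functions $h_f,h_g:[0,1]\to[0,1]$ are increasing, fix $0$ and $1$, and may be discontinuous. The letters $u,v$ always denote levels in $]0,1[$, and $h^{-1}(u)=\inf\{t:h(t)>u\}$ is the right-continuous inverse. For $s,t\in[0,1]$ let
\[
\phi(s,t)=\int_0^s\dd u\,h_g^{-1}(u)+\int_0^t\dd v\,h_f^{-1}(v)-st .
\]
Throughout we assume the \emph{strictly positive gap condition}: $\phi$ vanishes at $(0,0)$ and $(1,1)$ and is positive elsewhere.\footnote{In \cite{EMRU} this is used interchangeably with the condition that the area $A(s)=\min_t\phi(s,t)$ be positive on $]0,1[$ and zero at $1$. The two agree when $h_f$ is continuous at $0$ and $1$. For the remaining case see Remarks~\ref{remSigned} and~\ref{remDirect}.}

The \emph{potential} is
\begin{equation}\label{pot}
\WW(f,g)=\iint_{\RR^2}\dd x\,\dd y\,w(x-y)\,\phi(g(y),f(x)),
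\end{equation}
with values in $[0,+\infty]$; compare \cite[Eq.~(13)]{EMRUj}. The definition in \cite{EMRU} is
\[
\int_\RR\dd x\,\Big\{q(x)+\int_0^{f(x)}\dd v\,h_f^{-1}(v)-f(x)g^w(x)\Big\},
\]
with $q(x)=\int_0^{g(x)}\dd u\,h_g^{-1}(u)$, on spaces where $f-\Theta$ and $g-\Theta$ are integrable. There the two definitions coincide. Indeed, integrating over $y$ in \eqref{pot} gives the same expression with $q^w$ in place of $q$, and $\int\dd x\,(q^w-q)=-q(+\infty)\int\dd z\,zw(z)=0$.

The function $\phi(\cdot,t)$ is convex with right derivative $h_g^{-1}-t$. It is therefore minimal at $s$ if and only if
\begin{equation}\label{min}
h_g^{-1}(u)\leq t\ \text{ for }u<s,\qquad h_g^{-1}(u)\geq t\ \text{ for }u\geq s .
\end{equation}
This holds for $s=h_g(t)$, and for no other $s$ if $h_g$ is continuous. We call a pair of profiles a \emph{fixed point} if, for a.e.\ $x$, the value $g(x)$ minimizes $\phi(\cdot,f^w(x))$ and $f(x)$ minimizes $\phi(g^w(x),\cdot)$. Every pair of profiles solving \eqref{DE} is a fixed point, and the converse holds for continuous update functions. In general the definition fills in the jumps of $h_f$ and $h_g$, as in \cite{KRU}, \cite{EMRUj}. An increasing fixed point always exists (see the Appendix).

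\section{Rearrangements}\label{secRearr}

The level sets $F_v=\{f>v\}$ and $G_u=\{g>u\}$ of two profiles differ from the positive half line by bounded sets. We define their positions by
\[
X(v)=\int_\RR\dd x\,(\Theta-\one_{F_v}),\qquad Y(u)=\int_\RR\dd x\,(\Theta-\one_{G_u}),
\]
and set $D(u,v)=Y(u)-X(v)$. The functions $X,Y$ are increasing. For increasing profiles they are the inverses of $f,g$. The \emph{increasing rearrangement} of $f$ is
\begin{equation}\label{cake}
\bar f(x)=\int_0^1\dd v\,\one_{\{x>X(v)\}},
\end{equation}
and likewise for $g$. It has the same level positions as $f$, and it equals $f$ when almost all $F_v$ are half lines up to null sets.

For $z\in\RR$ consider the Lebesgue measures
\[
\alpha=|F_v\setminus(G_u+z)|,\qquad \beta=|(G_u+z)\setminus F_v| .
\]
Their difference is the integral of $\one_{F_v}-\one_{G_u+z}$, so
\begin{equation}\label{diff}
\alpha-\beta=D(u,v)+z .
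\end{equation}
Put $R(u,v)=\int\dd z\,w(z)\min(\alpha,\beta)\geq0$. For increasing profiles the two sets are nested half lines, and $R=0$.

From now on $(f_*,g_*)$ is an arbitrary increasing fixed point, $X_*,Y_*,D_*$ are the associated functions, and
\[
P(u,v)=\Omega(D_*(u,v))\in[0,1].
\]

\begin{proposition}\label{propId}
For all profiles $f,g$,
\begin{equation}\label{id}
\WW(f,g)=\iint\dd u\,\dd v\,\{V(D)-PD+R\},
\end{equation}
where $V(D)-PD\geq0$. In particular $\WW(f,g)\geq\WW(\bar f,\bar g)$.
\end{proposition}

The fixed point property enters only through the next lemma.

\begin{lemma}\label{lemMarg}
For all $u,v$,
\begin{equation}\label{marg}
\int_0^1\dd v\,P=h_g^{-1}(u),\qquad\int_0^1\dd u\,(1-P)=h_f^{-1}(v).
\end{equation}
Consequently, for all $s,t\in[0,1]$,
\begin{equation}\label{cut}
\phi(s,t)=\iint\limits_{u<s,\ v\geq t}\dd u\,\dd v\,P+\iint\limits_{u\geq s,\ v<t}\dd u\,\dd v\,(1-P).
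\end{equation}
\end{lemma}

\begin{IEEEproof}
By \eqref{cake}, $f_*^w(y)=\int_0^1\dd v\,\Omega(y-X_*(v))$, which is continuous in $y$. We have $g_*>u$ to the right of $Y_*(u)$ and $g_*\leq u$ to its left. So by \eqref{min}, $f_*^w\geq h_g^{-1}(u)$ a.e.\ on the right and $f_*^w\leq h_g^{-1}(u)$ a.e.\ on the left. Hence $f_*^w(Y_*(u))=h_g^{-1}(u)$, which is the first equation of \eqref{marg}. Exchanging $f$ and $g$ gives the second, since $\Omega(-d)=1-\Omega(d)$.

By \eqref{marg}, $\phi(s,t)$ is the integral over the unit square of
\[
P\,\one_{\{u<s\}}+(1-P)\one_{\{v<t\}}-\one_{\{u<s,\ v<t\}} .
\]
The three terms cancel on $\{u<s,\ v<t\}$, leaving \eqref{cut}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{propId}]
Take $s=g(x-z)$ and $t=f(x)$ in \eqref{cut}. The two domains of integration become $x\in(G_u+z)\setminus F_v$ and $x\in F_v\setminus(G_u+z)$. Integrating against $w(z)\,\dd x\,\dd z$, we get from Tonelli's theorem
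\[
\WW(f,g)=\iint\dd u\,\dd v\int_\RR\dd z\,w(z)\{P\beta+(1-P)\alpha\}.
\]
By \eqref{diff}, the expression in braces equals
\[
(D+z)_+-P\,(D+z)+\min(\alpha,\beta).
\]
As $w$ is even, its integral against $w$ is $V(D)-PD+R$. Also $V(D)\geq D_+\geq PD$. Finally, rearranging leaves $D$ unchanged and replaces $R$ by $0$.
\end{IEEEproof}

\section{Displacement Convexity}\label{secDC}

Let $(f_0,g_0)$ and $(f_1,g_1)$ be pairs of increasing profiles. Their \emph{displacement interpolant} $(f_\lambda,g_\lambda)$ is the increasing pair with inverses
\[
X_\lambda=(1-\lambda)X_0+\lambda X_1,\qquad Y_\lambda=(1-\lambda)Y_0+\lambda Y_1 .
\]
This is the interpolation along the maps $f_1^{-1}\circ f_0$ and $g_1^{-1}\circ g_0$ of \cite{EMRU}, written so that jumps are allowed.

\begin{proposition}\label{propConv}
For $0<\lambda<1$,
\begin{equation}\label{conv}
\WW(f_\lambda,g_\lambda)\leq(1-\lambda)\WW(f_0,g_0)+\lambda\WW(f_1,g_1).
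\end{equation}
\end{proposition}

\begin{IEEEproof}
In \eqref{id} we have $R=0$, the function $D_\lambda$ is affine in $\lambda$, and $d\mapsto V(d)-Pd$ is convex.
\end{IEEEproof}

\begin{remark}\label{remSigned}
If $f-\Theta$ and $g-\Theta$ are integrable, as in \cite{EMRU}, then $w(z)(\alpha+\beta)$ is integrable in $(u,v,z)$. Fubini's theorem then gives \eqref{id} for any bounded $P$ satisfying \eqref{marg}. When $\phi(1,1)=0$, one such function is $h_g^{-1}(u)-h_f^{-1}(v)+\int_0^1h_f^{-1}$. For these profiles the rearrangement inequality and \eqref{conv} thus need only $\phi(1,1)=0$, and no fixed point.
\end{remark}

\section{Unicity of Minimizer}\label{secUnicity}

A \emph{translate} of a pair is obtained by shifting both profiles by the same amount.

\begin{theorem}\label{thmMain}
Under the assumptions of Section~\ref{secSetUp}, every increasing fixed point $(f_*,g_*)$ has finite potential and minimizes $\WW$ over all pairs of profiles. If $w$ is regular, then in addition:
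\begin{enumerate}
\item[(a)] every increasing minimizer, and hence every increasing fixed point, is a translate of $(f_*,g_*)$;
\item[(b)] inequality \eqref{conv} is strict whenever $(f_0,g_0)=(f_*,g_*)$ and $(f_1,g_1)$ has finite potential and is not a translate of it.
\end{enumerate}
\end{theorem}

For a regular window $V$ is strictly convex only on $]-W,W[$. We therefore need to know that the band
\[
B=\{(u,v):|D_*(u,v)|<W\}
\]
links all the levels together. The following lemma replaces the support analysis of \cite{EMRU}.

\begin{lemma}\label{lemBand}
Let $w$ be regular. Every horizontal and every vertical section of $B$ has positive measure. If a pair of profiles satisfies $\Omega(D)=P$ a.e., then $(\bar f,\bar g)$ is a translate of $(f_*,g_*)$.
\end{lemma}

\begin{IEEEproof}
Fix $s\in\,]0,1[$ and let
\[
N_s=\{v:\ Y_*(s+)-W<X_*(v)<Y_*(s-)+W\}.
\]
If $v\in N_s$, then $(u,v)\in B$ for all $u$ in a neighborhood of $s$.

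Suppose that $N_s$ is null, and let $t$ be the length of the initial interval $\{v:X_*(v)\leq Y_*(s+)-W\}$. For $u>s$ and $v<t$ we have $D_*\geq W$, so $P=1$. For $u<s$ and a.e.\ $v>t$ we have $D_*\leq-W$, so $P=0$. Then \eqref{cut} gives $\phi(s,t)=0$, contradicting the gap condition. Thus $|N_s|>0$. The other sections are treated by exchanging $f$ and $g$.

Now assume $\Omega(D)=\Omega(D_*)$ a.e. A value taken by $\Omega$ on $]-W,W[$ is taken only once on $\RR$. Hence $D=D_*$ a.e.\ on $B$, that is,
\begin{equation}\label{shift}
Y(u)-Y_*(u)=X(v)-X_*(v)\quad\text{a.e.\ on }B .
\end{equation}
Given $s$, Fubini's theorem provides $v\in N_s$ for which this equality holds for a.e.\ $u$ near $s$. So $Y-Y_*$ is a.e.\ constant near every point of $]0,1[$, and by connectedness it is a.e.\ constant. The same is true of $X-X_*$. The two constants agree by \eqref{shift}, since $|B|>0$.
\end{IEEEproof}

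\begin{IEEEproof}[Proof of Theorem~\ref{thmMain}]
For each $(u,v)$, the convex function $d\mapsto V(d)-Pd$ is minimal exactly where $\Omega(d)=P$, and in particular at $d=D_*$. So $(f_*,g_*)$ minimizes the integrand of \eqref{id} at every point, and its potential is at most $\WW(\Theta,\Theta)=V(0)<\infty$. It also follows that a pair of profiles is a minimizer if and only if
\begin{equation}\label{eq}
\Omega(D)=P\quad\text{and}\quad R=0\qquad\text{a.e.}
\end{equation}
Lemma~\ref{lemBand} now gives (a).

For (b), equality in \eqref{conv} with finite potentials forces $V$ to be affine between $D_*(u,v)$ and $D_1(u,v)$ for a.e.\ $(u,v)$. Since $V'=\Omega$, this means $\Omega(D_1)=P$ a.e., and Lemma~\ref{lemBand} applies again.
\end{IEEEproof}

This completes the proof of the results of \cite{EMRU}. That paper assumes that the fixed points lie in its spaces of profiles, so they are also the minimizers over those spaces. It too establishes strictness at a fixed point, and for $W<\infty$ strictness does fail between general pairs: by \eqref{id}, $\WW(\Theta,\Theta(\cdot-d))$ is affine in $d$ for $d\geq W$.

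The condition $R=0$ in \eqref{eq} gives more.

\begin{proposition}
If $w$ is regular, every minimizer of $\WW$ over all pairs of profiles is increasing, and is thus a translate of $(f_*,g_*)$.
\end{proposition}

\begin{IEEEproof}
By \eqref{eq} and Lemma~\ref{lemBand}, a.e.\ $(u,v)\in B$ satisfies $R=0$ and $|D|<W$. Fix such a point. Then $\min(\alpha,\beta)=0$ for a.e.\ $z\in\,]-W,W[$. By \eqref{diff}, up to null sets,
\[
G_u+z\subset F_v\subset G_u+z'
\]
for a.e.\ $z,z'$ with $-W<z'<-D<z<W$. So the shift by $z-z'$ maps each of $F_v$ and $G_u$ into itself. These shifts can be arbitrarily small, and their multiples are dense in $]0,\infty[$. The mollifications of $\one_{F_v}$ and $\one_{G_u}$ are therefore increasing, and both sets are half lines up to null sets. Since all sections of $B$ have positive measure, this covers a.e.\ $u$ and a.e.\ $v$. Hence $f=\bar f$ and $g=\bar g$.
\end{IEEEproof}

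\begin{remark}\label{remDirect}
For regular $w$, unicity of increasing fixed points can be proved without the potential, and so without the moment condition. If $(f,g)$ is a second one, then $\Omega(D)$ and $P$ have the same marginals \eqref{marg}. With $\xi=X-X_*$ and $\eta=Y-Y_*$, this gives
\[
\iint\dd u\,\dd v\,(\Omega(D)-P)\big(\arctan\eta(u)-\arctan\xi(v)\big)=0 .
\]
As $D-D_*=\eta-\xi$, the integrand is positive wherever $\Omega(D)\neq P$, and Lemma~\ref{lemBand} concludes. The proof that $\eta$ is constant uses $\phi(s,t)>0$ only for $0<s<1$. For solutions of \eqref{DE}, where $g$ determines $f$, the area form of the gap condition is therefore enough.
\end{remark}

\appendix[Existence of an Increasing Fixed Point]

We use the direct method, as in \cite[Sec.~IV]{EMRUj}. First let $f,g:\RR\to[0,1]$ be any increasing functions for which \eqref{pot} is finite. The integral over $y$ tends to $\phi(g(\pm\infty),f(\pm\infty))$ as $x\to\pm\infty$. These limits must vanish, so the gap condition gives
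\begin{equation}\label{lim}
f(\pm\infty)=g(\pm\infty)\in\{0,1\}.
\end{equation}

Let $m$ be the infimum of $\WW$ over pairs of increasing profiles. It is finite, since $\WW(\Theta,\Theta)\leq\int\dd z\,|z|w(z)$ by \eqref{pot}. Translate a minimizing sequence so that $f_n\leq\frac12$ on $x<0$ and $f_n\geq\frac12$ on $x>0$. By Helly's theorem a subsequence converges pointwise to increasing functions $f,g$, and $\WW(f,g)\leq m$ by Fatou's lemma. By \eqref{lim} and the centering these are profiles, so $\WW(f,g)=m$.

The integral $\int\dd x\,w(x-y)\phi(s,f(x))$ differs from $\phi(s,f^w(y))$ by a term independent of $s$. Replacing $g$ by the increasing function $h_g\circ f^w$ therefore does not raise $\WW$, and lowers it strictly unless $g(y)$ minimizes $\phi(\cdot,f^w(y))$ for a.e.\ $y$. The new function is a profile by \eqref{lim}, so a strict decrease is impossible. The same argument applies to $f$, and $(f,g)$ is a fixed point.

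\end{document}
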